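# Large Margins Are Universal for Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every Boolean concept class learnable with approximate differential privacy is a class of large-margin halfspaces in a uniformly convex normed space. The space can be chosen so that *all* of its large-margin halfspaces are privately learnable, with sample complexity independent of the dimension. The representation is nearly lossless for online learning: a class of Littlestone dimension $d$ embeds into a space whose margin mistake bound is $O(d\log^3 d)$.

We also settle the corresponding questions for pure privacy and for no privacy. A norm admits dimension-free learning under pure privacy exactly when it is uniformly curved in the sense of Pisier, and then a feature map reduces it to the Euclidean norm. It follows that there is a norm whose large-margin halfspaces are learnable with approximate privacy but not with pure privacy. Without privacy, universality fails: a class of VC dimension at most 2 has no large-margin representation in any learnable norm.

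## 1 Introduction

### 1.1 Margins, Mistake Bounds, and Differential Privacy

A margin is the most familiar reason for a learning problem to be easy. If a halfspace separates examples in the Euclidean unit ball with margin $\tau$, the Perceptron makes at most $1/\tau^2$ mistakes in any dimension. The same assumption makes private learning easy. Nguyen, Ullman, and Zakynthinou (2020) gave dimension-free private learners for this problem. Bun, Carmosino, and Sorrell (2020) obtained one by privately boosting a weak learner that adds Gaussian noise to the mean of the signed examples. These algorithms apply to any class that a feature map turns into Euclidean halfspaces with a margin.

The general theory of private learning looks quite different. A Boolean class is learnable with approximate privacy exactly when its Littlestone dimension is finite (Alon et al., 2019; Bun, Livni, and Moran, 2020), and the known learners are combinatorial (Ghazi et al., 2021; Moran and Yan, 2026). Euclidean margins cannot explain this theory. Lines in $\mathbb F_p^2$ have Littlestone dimension 2, but need $\Omega(\log p)$ examples under pure privacy (Feldman and Xiao, 2015). So no feature map gives them a Euclidean margin independent of $p$. Limitations of this kind go back to Ben-David, Eiron, and Simon (2002).

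The obstacle might be the Euclidean norm alone, since margins make sense in every normed space. Every class embeds with margin 1 into $\ell_\infty$, but that explains nothing, because the halfspaces of $\ell_\infty$ are not learnable. The meaningful question is this:

> Is every privately learnable class a large-margin class in a space whose large-margin halfspaces are themselves privately learnable?

Earlier work points toward a negative answer. Ashlagi et al. (2026) asked a non-private version for real-valued margin classes and found counterexamples. The factorization theorem of Davis et al. (1974) yields only a reflexive space, and its uniformly convex analogue is false for general operators (Beauzamy, 1976). The universality of mirror descent (Srebro, Sridharan, and Tewari, 2011) supplies a regularizer for given sets of examples and predictors, but not a norm whose whole unit ball is learnable.

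### 1.2 Our Contributions

**A Universality Theorem.** We answer the question positively.

**Theorem 1 (Informal, Littlestone Classes Are Margin Classes).** *Every class of Littlestone dimension at most $d$, where $d\ge2$, embeds with margin $1/64$ into a normed space $X$ that has an equivalent uniformly convex norm. For every $\tau$, the $\tau$-margin halfspaces of $X$ are $(\epsilon,\delta)$-privately learnable to error $\alpha$ from*
$$(d/\tau)^{O(d)}\cdot\mathrm{poly}(1/\alpha,1/\epsilon,\log(1/\delta))$$
*examples. With a different choice of parameter, the class embeds with margin $\Omega(1/\log d)$, and the mistake bound of the entire space at that margin is $O(d\log^3d)$.*

No such embedding can have a mistake bound below the Littlestone dimension. Thus the Littlestone dimension is, up to logarithmic factors, the best margin bound obtainable from any norm. The theorem also characterizes private learnability geometrically (Corollary 5.2).

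We build the norm from decision trees, giving each leaf a weight that is exponential in the Littlestone dimension of the concepts reaching it. These weights barely grow when a tree is refined, even adaptively. They therefore act like a single measure, although no measure on the class is fixed. The weights come from the experts construction of Ben-David, Pál, and Shalev-Shwartz (2009). Our way of combining trees of different depths is modeled on the variation spaces of Pisier and Xu (1987).

Privacy needs a separate argument. Margin halfspaces form a partial class, and for partial classes a mistake bound does not imply private learnability (Moran, Shlimovich, and Yan, 2026). We show that a large mean in $X$ is always visible either in a Euclidean feature space or to an auxiliary Littlestone class. This gives a private weak learner, which we boost.

Theorem 1 is a representation theorem, and we make no claim about running time. Its learner calls a private learner for Littlestone classes, so it does not reprove or improve the known sample bounds for those classes.

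**Application: Pure versus Approximate Privacy.** In Euclidean space, both kinds of privacy allow dimension-free learning. We determine the norms for which pure privacy does.

**Theorem 2 (Informal, Purely Learnable Norms).** *A norm admits dimension-free margin learning with pure privacy if and only if it is uniformly curved, and then it reduces to the Euclidean norm by a feature map. Some uniformly convex norm admits dimension-free learning with approximate privacy but not with pure privacy.*

The characterization combines a duality of Pisier (2010) with the representation method of Beimel, Nissim, and Stemmer (2013) and Feldman and Xiao (2015). The separation rests on Theorem 1. The closest geometric work uses expanders to build a super-reflexive space whose sphere does not embed uniformly into Hilbert space (arXiv:2612.22918). We do not claim the first uniformly convex space that fails to be uniformly curved.

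**Application: Learning without Privacy.** The analogue of Theorem 1 for VC dimension is false.

**Theorem 3 (Informal, VC Classes Need Not Be Margin Classes).** *A Boolean class of VC dimension at most 2 embeds with positive margin into no normed space that admits dimension-free margin learning, even non-privately.*

The proof adapts the fast Fourier transform argument of Lafforgue (2009).

## 2 Preliminaries

### 2.1 Classes & Trees

Let $\mathcal C\subseteq\{\pm1\}^\Omega$ be a nonempty class. A *decision tree* adaptively queries the labels of points of $\Omega$. Its *cells* are the nonempty sets of concepts that reach the same leaf. To *concatenate* trees is to run them one after another.

The *Littlestone dimension* $\ell(V)$ of a nonempty $V\subseteq\mathcal C$ is the largest depth of a complete tree in which every leaf is reached by a concept of $V$. We set $\ell(\emptyset)=-\infty$. When a query splits a set of finite dimension, at most one of the two parts keeps that dimension (Littlestone, 1988).

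### 2.2 Learning with a Margin

Let $X$ be a real normed space, with unit ball $B_X$ and dual unit ball $B_{X^*}$. A set of labeled examples $(x,y)\in B_X\times\{\pm1\}$ *has margin $\tau$* if some $w\in B_{X^*}$ satisfies $y\,w(x)\ge\tau$ for all of them. A distribution has margin $\tau$ if its support does.

**Definition 2.1 (Margin Embedding).** The class $\mathcal C$ *embeds into $X$ with margin $\tau$* if there are $x_a\in B_X$ and $w_c\in B_{X^*}$ with $c(a)\,w_c(x_a)\ge\tau$ for all $a\in\Omega$ and $c\in\mathcal C$.

Let $L_X(\tau)$ be the largest depth of a complete tree, with points of $B_X$ at its nodes, in which every labeled path has margin $\tau$. This is the optimal mistake bound for $\tau$-margin halfspaces (Alon et al., 2021). An embedding with margin $\tau$ gives $\ell(\mathcal C)\le L_X(\tau)$.

### 2.3 Privacy

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ differing in one example.

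**Definition 2.2 (Privately Learnable Norm).** The space $X$ is *privately learnable* if for all $\tau,\alpha,\epsilon,\delta\in(0,1)$ there is an $n$, growing at most polylogarithmically in $1/\delta$, with the following property. For every finite $Z\subset B_X$, some $(\epsilon,\delta)$-DP algorithm uses $n$ examples and has expected error at most $\alpha$ on every $\tau$-margin distribution over $Z\times\{\pm1\}$. The space is *purely learnable* if the same holds with $\delta=0$.

The output may be any classifier, and $n$ does not depend on $Z$. The whole ball of a finite-dimensional subspace is covered by rounding examples to a $\tau/2$-net.

**Theorem 2.3 (Private Learning $\iff$ Finite Littlestone Dimension).**

1. *A class is PAC learnable with approximate privacy if and only if its Littlestone dimension is finite. If the dimension is infinite, then for every $n\ge2$ there is a finite subdomain on which no $(0.1,c_0/(n^2\log n))$-DP algorithm with $n$ examples attains error $1/16$ with probability $15/16$. Here $c_0>0$ is absolute* (Alon et al., 2019; Bun, Livni, and Moran, 2020).
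2. *A class of Littlestone dimension $D$ on a finite domain has an $(\epsilon,\delta)$-DP agnostic learner with expected excess error $\xi$ and sample complexity $\mathrm{poly}(D,1/\xi,1/\epsilon,\log(1/\delta))$* (Ghazi et al., 2021; Alon et al., 2020).

We use two facts about Euclidean space. It is purely learnable, uniformly in the dimension (Nguyen et al., 2020). Also, adding $\mathcal N(0,s^2I)$ to the mean of $m$ vectors from its unit ball is $(\epsilon,\delta)$-DP for $s=2\sqrt{2\ln(1.25/\delta)}/(\epsilon m)$ (Dwork and Roth, 2014).

### 2.4 Uniform Convexity and Random Sums

A norm is *uniformly convex* if midpoints of unit vectors at distance at least $r$ have norm bounded away from 1, for each $r>0$.

**Lemma 2.4 (Uniform Convexity $\iff$ Mistake Bounds; classical).** *$X$ has an equivalent uniformly convex norm if and only if $L_X(\tau)<\infty$ for all $\tau>0$.*

*Proof.* Both properties are unchanged by completion. Suppose there is no such norm. By James (1972) and Enflo (1972), for every $n$ there are $x_1,\dots,x_n\in B_X$ and $w_1,\dots,w_n\in B_{X^*}$ with $w_i(x_j)=\frac34\mathbf 1[i\le j]$. The functionals $\frac23(w_i-w_1/2)$ realize thresholds with margin $1/4$, so $L_X(1/4)=\infty$.

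Conversely, such a norm gives $C$ and $p>1$ with $\mathbb E\|\sum_{i\le n}y_ix_i\|\le Cn^{1/p}$ along a random path of any complete tree of points of $B_X$ (Pisier, 1975). On a path with margin $\tau$, this norm is at least $\tau n$. ∎

For $q\ge2$ and a uniform sign $y$, the two-point inequality (Bonami, 1970) states that
$$(\mathbb E|a+yb|^q)^{2/q}\le a^2+(q-1)b^2.\tag{1}$$
For i.i.d. random vectors $v_i$ in any normed space and independent uniform signs $y_i$, symmetrization gives
$$\mathbb E\Big\|\frac1n\sum_i v_i-\mathbb Ev_1\Big\|\le\frac2n\,\mathbb E\Big\|\sum_i y_iv_i\Big\|.\tag{2}$$
For vectors in the unit ball of $\ell_q$, the right side is at most $2\sqrt{q/n}$, by (1) and Minkowski's inequality.

## 3 Abstract Private Margin Learning

Following Bun, Carmosino, and Sorrell (2020), we separate the booster from the weak learner. This section gives a condition on a norm that suffices for private learning. Section 4 constructs norms satisfying it.

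### 3.1 Private Boosting

Our weak learner is only approximately private, while their booster is analyzed for concentrated privacy. We therefore use fresh examples in each round, with the smooth weights of Domingo and Watanabe (2000). Private boosting originates with Dwork, Rothblum, and Vadhan (2010), and we include this simple version for completeness.

**Lemma 3.1 (Private Weak Learning $\implies$ Private Learning).** *Suppose an $(\epsilon,\delta)$-DP algorithm `WkL` uses $m$ examples and outputs $h:Z\to[-1,1]$ with expected correlation $\mathbb E[yh(x)]\ge\gamma$ on every $\tau$-margin distribution. Then $O(m^2/(\alpha\gamma)^3)$ examples suffice for $(\epsilon,\delta)$-DP learning with expected error $\alpha$.*

*Proof.* Set $\lambda=\alpha\gamma/2$, $T=\lceil8/(\alpha\gamma)^2\rceil$ and $B=\lceil4m/(\alpha\gamma)\rceil$. Start with $F_0=0$. For $t=0,\dots,T-1$:

1. Draw $m$ fresh blocks of $B$ examples. Accept each example with probability $\mu_t(x,y)=\min\{1,e^{-yF_t(x)}\}$.
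2. Keep the first accepted example of each block, or a fixed dummy if there is none.
3. Run `WkL` on the kept examples to obtain $h_t$, and set $F_{t+1}=F_t+\lambda h_t$.

Output $\mathrm{sgn}\,F_t$ for a uniformly random $t<T$.

*Privacy.* An example is read in only one round. Given the earlier hypotheses and the acceptance coins, changing it changes at most one input to `WkL`. Later rounds are post-processing.

*Accuracy.* Condition on $F_t$, and let $p_t=\mathbb E\mu_t$. This bounds the error of $\mathrm{sgn}\,F_t$. Except with probability $m(1-p_t)^B$, `WkL` receives i.i.d. examples from the reweighted distribution, which has margin $\tau$. Hence
$$\mathbb E[\mu_t\,y\,h_t(x)]\ge p_t\big(\gamma-2m(1-p_t)^B\big)\ge\gamma p_t-2m/B.$$
Let $\Phi(s)=1-s$ for $s\le0$ and $\Phi(s)=e^{-s}$ for $s>0$. Its derivative is $-\min\{1,e^{-s}\}$, which is 1-Lipschitz. So
$$\mathbb E\Phi(yF_{t+1})\le\mathbb E\Phi(yF_t)-\lambda(\gamma\,\mathbb Ep_t-2m/B)+\lambda^2/2.$$
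Sum over $t$, using $\Phi\ge0$ and $\Phi(0)=1$:
$$\frac1T\sum_t\mathbb Ep_t\le\frac1{\lambda\gamma T}+\frac\lambda{2\gamma}+\frac{2m}{B\gamma}\le\alpha.\qquad∎$$

### 3.2 Template: Visible Means $\implies$ Private Learning

**Definition 3.2 (Visible Means).** The space $X$ has *$(\gamma,D)$-visible means at margin $\tau$* if every finite $Z\subset B_X$ admits

- a map $\varphi$ from $Z$ to a finite-dimensional Euclidean unit ball, and
- a randomized map $\beta$ from $Z$ to the finite domain of a class $\mathcal K$ that is closed under negation and has Littlestone dimension at most $D$,

such that every $\tau$-margin distribution over $Z\times\{\pm1\}$ satisfies
$$\|\mathbb E[y\,\varphi(x)]\|_2\ge\gamma\qquad\text{or}\qquad\max_{f\in\mathcal K}\mathbb E[y\,f(\beta(x))]\ge\gamma.$$

**Theorem 3.3 (Template for Private Margin Learning).** *If $X$ has $(\gamma,D)$-visible means at margin $\tau$, then its $\tau$-margin halfspaces are $(\epsilon,\delta)$-privately learnable to error $\alpha$ from $\mathrm{poly}(D,1/\gamma,1/\alpha,1/\epsilon,\log(1/\delta))$ examples.*

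*Proof.* We construct a weak learner from two disjoint samples of size $m$.

Let $z=\mathbb E[y\varphi(x)]$. From the first sample, compute a private estimate $\hat z$ by adding $\mathcal N(0,s^2I)$ to the empirical mean, as in Bun, Carmosino, and Sorrell (2020). Let $h_1(x)$ be $\langle\hat z,\varphi(x)\rangle$ clipped to $[-1,1]$. Clipping is 1-Lipschitz and fixes $\langle z,\varphi(x)\rangle$, so
$$\mathbb E[yh_1(x)]\ge\|z\|_2^2-\mathbb E|\langle\hat z-z,\varphi(x)\rangle|\ge\|z\|_2^2-m^{-1/2}-s.$$

Apply $\beta$ independently to each example of the second sample, and run the agnostic learner of Theorem 2.3 to obtain $\hat f$. Put $h_2(x)=\mathbb E_\beta\hat f(\beta(x))$. Then
$$\mathbb E[yh_2(x)]\ge\max_{f\in\mathcal K}\mathbb E[yf(\beta(x))]-2\xi.$$

Both leading terms are nonnegative, and one is at least $\gamma^2$. A polynomial $m$ makes each of $m^{-1/2}+s$ and $2\xi$ at most $\gamma^2/4$. Then $(h_1+h_2)/2$ is $(\epsilon,\delta)$-DP and has expected correlation at least $\gamma^2/4$. Apply Lemma 3.1. ∎

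## 4 A Concrete Norm via Weighted Decision Trees

Fix a class $\mathcal C$ with $\ell(\mathcal C)\le d$, where $d\ge2$. Fix $\theta\in(0,1/8]$ and put
$$q=4d/\theta.$$
We need an embedding (Lemma 4.3), a bound on random sums (Theorem 4.4), and visible means (Theorem 4.8).

### 4.1 Stacks of Trees

**Lemma 4.1 (Refinement Barely Increases Weight).** *Let $V\subseteq\mathcal C$ be nonempty, let $W\ge1$, and let $U$ range over the cells of a tree of depth at most $K$ that meet $V$. Then*
$$\sum_UW^{\ell(U\cap V)}\le e^{K/W}W^{\ell(V)}.\tag{3}$$
*The terms with $\ell(U\cap V)<\ell(V)$ sum to at most*
$$\frac{K+1}{W}\,e^{K/W}\,W^{\ell(V)}.\tag{4}$$

*Proof.* At most one part of a split keeps its dimension, so one query multiplies weight by at most $1+1/W$. Induction gives (3).

The nodes whose intersection with $V$ has dimension $\ell(V)$ form a path from the root. At most $K+1$ subtrees hang off this path, and each starts with dimension at most $\ell(V)-1$. Applying (3) to each gives (4). ∎

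Define the *weight of a cell at scale $k$* by
$$\omega_k(U)=4^{k(\ell(U)+d)}.$$
Since $0\le\ell(U)\le d$,
$$\omega_k(U)^{1/q}\ge2^{k\theta/2}\qquad\text{and}\qquad\omega_{k+j}(U)^{1/q}\le2^{j\theta}\,\omega_k(U)^{1/q}.\tag{5}$$

**Definition 4.2 (Stacks and the Tree Norm).** A *stack* is a sequence $g=(T_k,g_k)_{k\ge0}$. Here $T_k$ is a tree of depth at most $2^k$, the function $g_k:\mathcal C\to\mathbb R$ is constant on the cells of $T_k$, and only finitely many $g_k$ are nonzero. Put
$$\mathrm{val}(g)=\sum_kg_k,\qquad\mathrm{cost}(g)=\Big(\sum_k\ \sum_{U\text{ a cell of }T_k}\omega_k(U)\,|g_k(U)|^q\Big)^{1/q}.$$
Let $X=X(\mathcal C,\theta)$ be the space of real functions on $\mathcal C$ computed by finite decision trees, with
$$\|x\|=\inf\Big\{\sum_i\mathrm{cost}(g^i)\ :\ x=\sum_i\mathrm{val}(g^i),\text{ a finite sum}\Big\}.$$

A scalar multiplies a stack by multiplying its functions and keeping its trees. If $\|x\|<1$, then
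$$x=\mathbb E\,\mathrm{val}(g)\ \text{ for a finitely supported random stack $g$ of cost at most 1.}\tag{6}$$
To see this, take a decomposition of total cost below 1. Choose $g^i/\mathrm{cost}(g^i)$ with probability $\mathrm{cost}(g^i)$, and the zero stack otherwise.

**Lemma 4.3 (Embedding).** *Every $x\in X$ satisfies $\|x\|_\infty\le(4/\theta)\|x\|$. In particular $\|\cdot\|$ is a norm, and $\mathcal C$ embeds into $X$ with margin $\theta/8$.*

*Proof.* By (5), $\|g_k\|_\infty\le2^{-k\theta/2}\mathrm{cost}(g)$. Since $\sum_k2^{-k\theta/2}\le4/\theta$, the inequality follows. Thus $w_c(x)=(\theta/4)\,x(c)$ lies in $B_{X^*}$.

Let $x_a$ be the function $c\mapsto c(a)/2$. It takes one query to compute, so it has cost at most $2^{1/q}/2\le1$ at scale 0. Finally, $w_c(x_a)=(\theta/8)\,c(a)$. ∎

### 4.2 Mistake Bound for the Tree Norm

**Theorem 4.4 (Adaptive Random Sums Are Short).** *Let $y_1,\dots,y_n$ be independent uniform signs, and let $x_t\in B_X$ be a function of $y_1,\dots,y_{t-1}$. Then*
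$$\mathbb E\Big\|\sum_{t=1}^ny_tx_t\Big\|\le2\sqrt q\;n^{1/2+\theta}.$$
*Consequently, $L_X(\tau)\le(4q/\tau^2)^{1/(1-2\theta)}$.*

*Proof.* First let $n=2^j$. Shrink the $x_t$ by a factor arbitrarily close to 1, and apply (6) independently for each history of signs. By Jensen's inequality, it suffices to treat $x_t=\mathrm{val}(g^t)$, where $g^t$ is a stack of cost at most 1 determined by $y_1,\dots,y_{t-1}$.

Fix a scale $k$. Let $\mathcal P_t$ be the set of cells of the concatenation of $T^1_k,\dots,T^t_k$. This tree has depth at most $2^{k+j}$. Define
$$S_t=\sum_{i\le t}y_ig^i_k,\qquad\Psi_t=\mathbb E\sum_{U\in\mathcal P_t}\omega_{k+j}(U)|S_t(U)|^q,\qquad b_{k,t}=\mathbb E\sum_{V\text{ a cell of }T_k^t}\omega_k(V)|g_k^t(V)|^q.$$
Both $\mathcal P_t$ and $g^t_k$ are determined before $y_t$ is drawn. Applying (1) on each cell, and then Minkowski's inequality in $L_{q/2}$, gives
$$\Psi_t^{2/q}\le\Big(\mathbb E\sum_{U\in\mathcal P_t}\omega_{k+j}(U)|S_{t-1}(U)|^q\Big)^{2/q}+q\Big(\mathbb E\sum_{U\in\mathcal P_t}\omega_{k+j}(U)|g_k^t(U)|^q\Big)^{2/q}.$$
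We bound both expectations by (3), with $W=4^{k+j}$.

- In the first, each cell of $\mathcal P_{t-1}$ is refined by a tree of depth at most $2^k\le W/n$. The expectation is at most $e^{1/n}\Psi_{t-1}$.
- In the second, each cell of $T^t_k$ is refined by a tree of depth at most $2^{k+j}\le W$. By (5), the expectation is at most $e\,n^{\theta q}b_{k,t}$.

Unrolling the recursion gives $\Psi_n^{2/q}\le e^{4/q}q\,n^{2\theta}\sum_tb_{k,t}^{2/q}$. By the power mean inequality,
$$\Psi_n\le e^2n^{\theta q}(qn)^{q/2}\cdot\frac1n\sum_tb_{k,t}.$$

Now form a stack $G$ by placing, for every $k$, the concatenated tree and the function $S_n$ at scale $k+j$. Its value is $\sum_ty_tx_t$. Since $\sum_kb_{k,t}\le1$ for every $t$,
$$\mathbb E\,\mathrm{cost}(G)\le\big(\mathbb E\,\mathrm{cost}(G)^q\big)^{1/q}\le e^{2/q}\sqrt q\;n^{1/2+\theta}.$$
For general $n$, pad with zeros to a power of two and use $e^{2/q}2^{1/2+\theta}\le2$.

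Finally, a tree of depth $n$ whose paths all have margin $\tau$ forces $\tau n\le2\sqrt q\,n^{1/2+\theta}$. ∎

### 4.3 Visible Means for the Tree Norm

Different stacks use different trees, so their cells have no common index set. We name cells by the predictions of the Standard Optimal Algorithm, as in Bun, Livni, and Moran (2020) and Ghazi et al. (2021).

For nonempty $V\subseteq\mathcal C$, let $s_V(a)$ be the label $y$ maximizing $\ell(\{c\in V:c(a)=y\})$, with ties going to $+1$. The *name* of $V$ is the pair $(\ell(V),s_V)$. Because at most one part of a split keeps its dimension, we have:

> $(*)$ If $U\subseteq V$, $\ell(U)=\ell(V)$, and every concept of $U$ gives $a$ the label $y$, then $s_V(a)=y$.

In particular, if $V$ is a cell of a tree, then answering the queries by $s_V$ leads to $V$. So distinct cells of one tree have distinct names.

Fix a cutoff $k_0$. For a stack $g$, put $g^{\rm lo}=\sum_{k<k_0}g_k$ and $g^{\rm hi}=\sum_{k\ge k_0}g_k$. Define a vector $u(g)$, indexed by scales $k\ge k_0$ and names $\nu$, by
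$$u(g)_{k,\nu}=\begin{cases}\omega_k(V)^{1/q}\,g_k(V)&\text{if $T_k$ has a cell $V$ named $\nu$,}\\0&\text{otherwise.}\end{cases}$$
Then $\|u(g)\|_q\le\mathrm{cost}(g)$ and $u(-g)=-u(g)$.

**Lemma 4.5 (Names Cancel $\implies$ Functions Cancel).** *For $n=2^j\ge2$ and stacks $g^1,\dots,g^n$ of cost at most 1,*
$$\Big\|\sum_i(g^i)^{\rm hi}\Big\|\le(2n)^\theta\Big(\Big\|\sum_iu(g^i)\Big\|_q+n\,2^{-k_0/q}\Big).$$

*Proof.* Fix $k\ge k_0$ and concatenate $T_k^1,\dots,T_k^n$. For a cell $U$, let $V^i$ be the cell of $T^i_k$ containing it. Call $i$ *tight at $U$* if $\ell(V^i)=\ell(U)$.

Suppose two tight indices $i,i'$ have cells with different names. Split $U$ by querying a point where $s_{V^i}$ and $s_{V^{i'}}$ differ. By $(*)$, both parts lose dimension, so no index is tight at either part. Do this for every such $U$, and call the resulting tree $T$. Its depth is at most $K=2^{k+j+1}$.

Let $U$ be a cell of $T$ with a tight index. The cells $V^i$ of all its tight indices now share one name $\nu=(\ell(U),s)$. By $(*)$, answering the queries of $T$ by $s$ leads to $U$. This has two consequences.

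1. Different such cells $U$ have different $\nu$.
2. If any tree $T_k^i$ has a cell named $\nu$, then that is the cell reached by $s$. So it contains $U$, and $i$ is tight at $U$.

By the second consequence,
$$\sum_{i\text{ tight at }U}g^i_k(U)=\omega_k(U)^{-1/q}\sum_{i=1}^nu(g^i)_{k,\nu}.$$
Place $T$ and the function on the left at scale $k+j+1$, for every $k\ge k_0$. By the first consequence and (5), this stack has cost at most $(2n)^\theta\|\sum_iu(g^i)\|_q$.

What remains of $g^i_k$ is its restriction to the cells of $T$ where $i$ is not tight. Apply (4) with $W=K^2$. Inside a cell $V$ of $T_k^i$, these cells have total weight at most
$$\frac{(K+1)e^{1/K}}{K^2}\,\omega_{k+j+1}(V)\le2^{-k_0}\,\omega_{k+j+1}(V).$$
So for each $i$, the remainders form a stack of cost at most $(2n)^\theta2^{-k_0/q}$. Adding the costs of these $n+1$ stacks proves the lemma. ∎

The next step uses Maurey's sampling method to pass from short sums to arbitrary means.

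**Lemma 4.6 (A Dichotomy for Large Means).** *For every $\sigma\in(0,1)$ there is a cutoff $k_0=O(q\log(q/\sigma))$ with the following property. If $g$ is a finitely supported random stack of cost at most 1 and $\|\mathbb E\,\mathrm{val}(g)\|\ge\sigma$, then*
$$\|\mathbb Eu(g)\|_q\ge(\sigma/q)^{O(1)}\qquad\text{or}\qquad\|\mathbb Eg^{\rm lo}\|_\infty\ge(\sigma/q)^{O(q)}.$$

*Proof.* Let $n$ be the least power of two with $n\ge(24\sqrt q/\sigma)^4$, and let $k_0=\lceil q\log_2n\rceil$.

*High scales.* Apply Lemma 4.5 to $n$ independent copies of $g$. Jensen's inequality and (2) give
$$\|\mathbb Eg^{\rm hi}\|\le(2n)^\theta\big(\|\mathbb Eu(g)\|_q+2\sqrt{q/n}+1/n\big)\le2n\,\|\mathbb Eu(g)\|_q+\sigma/4.$$

*Low scales.* Let $m$ be a power of two, and let $F$ be the average of $m$ independent copies of $g^{\rm lo}$. It is computed by a tree of depth at most $2^k=m2^{k_0}$. By (3), the cells of this tree have total weight at most $e\,4^{2kd}$ at scale $k$. Hence
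$$\|F\|\le2(m2^{k_0})^\theta\|F\|_\infty.$$
Since $\|g^{\rm lo}\|\le1$, Theorem 4.4 and (2) give $\mathbb E\|F-\mathbb Eg^{\rm lo}\|\le4\sqrt q\,m^{\theta-1/2}$. With Lemma 4.3, this yields
$$\|\mathbb Eg^{\rm lo}\|\le\mathbb E\|F\|\le2(m2^{k_0})^\theta\,\|\mathbb Eg^{\rm lo}\|_\infty+\frac{32\sqrt q}{\theta}\,2^{k_0\theta}\,m^{2\theta-1/2}.$$
Because $2\theta-1/2\le-1/4$ and $1/\theta\le q$, some $m=(q/\sigma)^{O(q)}$ makes the last term at most $\sigma/4$.

Adding the two bounds gives $\sigma/2\le2n\|\mathbb Eu(g)\|_q+2(m2^{k_0})^\theta\|\mathbb Eg^{\rm lo}\|_\infty$. ∎

A discretized Mazur map makes the first alternative Euclidean.

**Lemma 4.7 (Large Mean in $\ell_q$ $\implies$ Large Mean in $\ell_2$).** *There is an odd map $\varphi_0$ from finitely supported vectors in the unit ball of $\ell_q$ to finitely supported vectors in the unit ball of $\ell_2$ with the following property. If a random vector $u$ takes finitely many values and $\|\mathbb Eu\|_q=\rho>0$, then $\|\mathbb E\varphi_0(u)\|_2\ge\frac13(\rho/2)^{q/2+1}$.*

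*Proof.* Put $b=1/2-1/q$ and $q'=q/(q-1)$. For each $u_t\ne0$, let $i\ge0$ satisfy $2^{-i-1}<|u_t|^q\le2^{-i}$, and set $\varphi_0(u)_{t,i}=2^{-ib}u_t/\sqrt2$. All other coordinates are zero. The square of this coordinate is at most $2^{-i-1}<|u_t|^q$, so $\|\varphi_0(u)\|_2\le1$.

Choose a finitely supported $v$ with $\|v\|_{q'}=1$ and $\langle v,\mathbb Eu\rangle=\rho$, and put $R=(2/\rho)^q$. For $i\ge0$, let $\psi_{t,i}=\sqrt2\,2^{ib}v_t$ if $2^i|v_t|^{q'}\le R$, and let $\psi_{t,i}=0$ otherwise. Summing a geometric series and using $2-2bq'=q'$ gives $\|\psi\|_2^2\le8R$.

The sum $\langle\psi,\varphi_0(u)\rangle$ equals $\langle v,u\rangle$ with some terms omitted. Each omitted term has $|u_t|^q<|v_t|^{q'}/R$. Their absolute values therefore total at most $R^{-1/q}\sum_t|v_t|^{q'}=\rho/2$. So $\langle\psi,\mathbb E\varphi_0(u)\rangle\ge\rho/2$, and Cauchy–Schwarz finishes the proof. ∎

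**Theorem 4.8 (The Tree Norm Has Visible Means).** *At every margin $\tau$, the space $X$ has $(\gamma,D)$-visible means with $\gamma=(\tau/q)^{O(q)}$ and $D=O(dq\log(q/\tau))$.*

*Proof.* Take $k_0$ from Lemma 4.6 with $\sigma=\tau/2$. For each $x\in Z$, use (6) to fix a random stack $g_x$ of cost at most 1 with mean value $x/2$.

Put $\varphi(x)=\mathbb E\,\varphi_0(u(g_x))$. Let $\beta(x)$ be the random Boolean function
$$c\mapsto\mathrm{sgn}\big(g_x^{\rm lo}(c)-r\big),\qquad r\text{ uniform in }[-4/\theta,4/\theta].$$
Only finitely many such functions arise, and each is computed by a tree of depth at most $2^{k_0}$. They form the domain of $\mathcal K$, whose concepts are the maps $\beta\mapsto\pm\beta(c)$ for $c\in\mathcal C$.

*Dimension.* Suppose $\mathcal K$ reaches every leaf of a complete tree of depth $D\ge1$. Expanding each query gives a decision tree over $\Omega$ of depth at most $K=D2^{k_0}$. By (3) with $W=K$, any such tree has at most $eK^d$ cells. Counting the two signs separately gives $2^D\le2e(D2^{k_0})^d$. Hence $D=O(d(k_0+\log d))$.

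*Visibility.* Let $(x,y)$ come from a $\tau$-margin distribution, and put $g=y\,g_x$. Then $\|\mathbb E\,\mathrm{val}(g)\|\ge\tau/2$. By oddness and Lemma 4.3,
$$\mathbb E[y\varphi(x)]=\mathbb E\varphi_0(u(g)),\qquad\mathbb E[y\,\beta(x)(c)]=(\theta/4)\,\mathbb Eg^{\rm lo}(c).$$
Lemmas 4.6 and 4.7 now give one of the two required inequalities. ∎

## 5 Application: Which Learning Problems Are Margin Problems?

### 5.1 Approximate Privacy

We can now state the formal version of Theorem 1.

**Theorem 5.1 (Universality of Margins).** *Let $\ell(\mathcal C)\le d$, where $d\ge2$, and let $\theta\in(0,1/8]$ and $q=4d/\theta$. The space $X=X(\mathcal C,\theta)$ has the following properties.*

1. ***Margin:*** *$\mathcal C$ embeds into $X$ with margin $\theta/8$.*
2. ***Mistakes:*** *$L_X(\tau)\le(4q/\tau^2)^{1/(1-2\theta)}$ for every $\tau$.*
3. ***Convexity:*** *$X$ has an equivalent uniformly convex norm.*
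4. ***Privacy:*** *$X$ is privately learnable, with sample complexity $(q/\tau)^{O(q)}\,\mathrm{poly}(1/\alpha,1/\epsilon,\log(1/\delta))$.*

*Proof.* Part 1 is Lemma 4.3, and part 2 is Theorem 4.4. Part 3 then follows from Lemma 2.4. Part 4 combines Theorems 3.3 and 4.8. ∎

Taking $\theta=1/8$ gives margin $1/64$. Taking $\theta=1/(8\log_2d)$ gives
$$L_X(\theta/8)\le(1024\,d/\theta^3)^{1+3\theta}=O(d\log^3d).$$

**Corollary 5.2 (A Geometric Characterization of Private Learning).** *For a Boolean class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is PAC learnable with approximate differential privacy.*
2. *$\mathcal C$ embeds with positive margin into a uniformly convex space.*
3. *$\mathcal C$ embeds with positive margin into a privately learnable space.*

*Proof.* By Theorem 2.3, statement 1 means $\ell(\mathcal C)<\infty$. It implies statements 2 and 3 by Theorem 5.1, since an equivalent norm changes the margin by a bounded factor. Statement 2 implies $\ell(\mathcal C)<\infty$ by Lemma 2.4.

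Under statement 3, take $\alpha=1/256$ and $\epsilon=0.1$. Since $n$ is polylogarithmic in $1/\delta$, we can choose $\delta\le c_0/(n^2\log n)$. By Markov's inequality, $n$ examples then give error $1/16$ with probability $15/16$ on every finite subdomain. Theorem 2.3 forces $\ell(\mathcal C)<\infty$. ∎

### 5.2 Pure Privacy

A real matrix $T$ acts on tuples of vectors of $X$, normed by $(\sum_i\|x_i\|^2)^{1/2}$. Let $\Delta_X(t)$ be the supremum of the norm of this action over all $T$ such that $T$ has spectral norm at most $t$ and $(|T_{ij}|)$ has spectral norm at most 1. Pisier (2010) calls $X$ *uniformly curved* if $\Delta_X(t)\to0$ as $t\to0$.

**Theorem 5.3 (Pure Privacy $\iff$ Uniform Curvature).** *For a nonzero normed space $X$, the following are equivalent.*

1. *$X$ is purely learnable.*
2. *$X$ is uniformly curved.*
3. *For every $\xi>0$ there is an $R$ with the following property. For all finite families $x_i\in B_X$ and $w_j\in B_{X^*}$, there are Euclidean vectors with $\|\varphi_i\|_2\le1$, $\|\psi_j\|_2\le R$ and $|\langle\psi_j,\varphi_i\rangle-w_j(x_i)|\le\xi$.*

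We prove this in Appendix B. Together with the next corollary, it gives Theorem 2.

**Corollary 5.4 (Approximate Privacy Is Stronger for Halfspaces).** *There is a uniformly convex space that is privately learnable, with sample complexity polynomial in $1/\tau$, but is not purely learnable.*

*Proof.* Let $\Omega$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$. Let $\mathcal C$ consist of the functions that are $+1$ on one non-vertical line and $-1$ elsewhere. Two positive examples determine a concept, so $\ell(\mathcal C)\le2$. By Theorem 5.1, $X=X(\mathcal C,1/8)$ is privately learnable with polynomial sample complexity.

Let $I$ be the $p^2\times p^2$ line–point incidence matrix of one plane, and let $J$ be the all-ones matrix. Put $T=(I-J/p)/(2p)$. Its absolute row and column sums are at most 1. Two distinct lines meet once unless they are parallel, so the nontrivial singular values of $I$ are $\sqrt p$ and 0. Thus $T$ has spectral norm $1/(2\sqrt p)$.

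Since $w_c(x_a)=c(a)/64$,
$$\frac1{p^2}\sum_{c,a}T_{ca}\,w_c(x_a)=\frac{1-1/p}{64}.$$
Hence $\Delta_X(1/(2\sqrt p))\ge1/128$ for every prime $p$. By Theorem 5.3, $X$ is not purely learnable. Both conclusions survive the passage to an equivalent uniformly convex norm. ∎

### 5.3 No Privacy

Points of $B_X$ are *shattered with margin $1/2$* if every labeling of them has margin $1/2$. Dimension-free learning at that margin, private or not, requires a bound on the size of such sets. So the next statement, proved in Appendix C, gives Theorem 3.

**Theorem 5.5 (Margins Are Not Universal for PAC Learning).** *There is a class of VC dimension at most 2 such that every normed space into which it embeds with positive margin has arbitrarily large sets shattered with margin $1/2$.*

## A Glossary of Symbols

| Symbol | Meaning |
|---|---|
| $\ell(V)$, $d$ | Littlestone dimension of $V$, and its bound for $\mathcal C$ |
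| $\tau$, $\alpha$ | Margin and target error |
| $\epsilon$, $\delta$ | Privacy parameters |
| $L_X(\tau)$ | Mistake bound of $X$ at margin $\tau$ |
| $\theta$, $q$ | Parameters of the tree norm, with $q=4d/\theta$ |
| $\omega_k(U)$ | Weight of the cell $U$ at scale $k$ |
| $u(g)$ | High scales of the stack $g$, indexed by names |
| $\Delta_X$ | Pisier's curvature modulus |

## B Purely Learnable Norms Reduce to the Euclidean Norm

We prove Theorem 5.3. Write $M_{ij}=w_j(x_i)$. For a matrix $M'$, let $\gamma_2(M')$ be the least value of $\max_i\|\varphi_i\|_2\max_j\|\psi_j\|_2$ over factorizations $M'_{ij}=\langle\varphi_i,\psi_j\rangle$. Let $\gamma_2^*$ be the dual norm. By separation of convex sets, the approximation in statement 3 exists exactly when
$$\langle A,M\rangle\le\xi+R\,\gamma_2^*(A)\qquad\text{whenever }\sum_{ij}|A_{ij}|=1.\tag{7}$$

**$3\implies1$.** Only finitely many labeled subsets of a finite set $Z$ have margin $\tau$. Choose a functional for each, and apply statement 3 with $\xi=\tau/2$. After the feature map, all these subsets have Euclidean margin $\tau/(2R)$. Run the pure Euclidean learner.

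**$3\implies2$.** Let $T$ be as in the definition of $\Delta_X(t)$, and suppose $\sum\|x_i\|^2\le1$ and $\sum\|w_j\|^2\le1$. Apply statement 3 to the normalized vectors and functionals. In $\sum T_{ij}w_j(x_i)$, the Euclidean part contributes at most $Rt$. The error contributes at most $\xi\sum|T_{ij}|\,\|x_i\|\,\|w_j\|\le\xi$. So $\Delta_X(t)\le\xi+Rt$.

**$2\implies3$.** Choose $t$ with $\Delta_X(t)\le\xi/2$, and put $R=1/t$. Since $\langle A,M\rangle\le1$, we need to check (7) only when $\gamma_2^*(A)\le t$. In that case $A_{ij}=a_iS_{ij}b_j$, where $\|a\|_2,\|b\|_2\le1$ and $S$ has spectral norm at most $t$ (Pisier, 2010, Proposition 1.2). Put
$$p_i=a_i^2+\sum_j|A_{ij}|,\qquad p'_j=b_j^2+\sum_i|A_{ij}|,\qquad T_{ij}=A_{ij}/\sqrt{p_ip'_j},$$
with $0/0=0$. Then $T$ has spectral norm at most $t$. By Cauchy–Schwarz, $(|T_{ij}|)$ has spectral norm at most 1. Since $\sum p_i\le2$ and $\sum p'_j\le2$, we get $\langle A,M\rangle\le2\Delta_X(t)\le\xi$.

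**$1\implies3$.** We first express real values as averages of margin labels. Fix $x_0\in B_X$ and $w_0\in B_{X^*}$ with $w_0(x_0)=1$, and let $Px=x-w_0(x)x_0$. For an integer $N\ge2$, let $r$ be uniform on the midpoints of $N$ equal subintervals of $[-2,2]$. The points $x_i^r=(Px_i+rx_0)/4$ and the functionals $\tilde w_j=(w_j\circ P+w_0)/3$ have norm at most 1. They satisfy
$$\tilde w_j(x_i^r)=\frac{w_j(Px_i)+r}{12},\qquad\Big|\mathbb E_r\,\mathrm{sgn}\,\tilde w_j(x_i^r)-\frac{w_j(Px_i)}2\Big|\le\frac2N.$$
Put $\tau=1/(12N)$. For each pair $i,j$, at most one value of $r$ has $|\tilde w_j(x_i^r)|<\tau$.

Fix $A$ as in (7). For each nonzero column $j$, define a distribution $D_j$ as follows. Choose $i$ with probability proportional to $|A_{ij}|$, and choose $r$ uniformly among the values with $|\tilde w_j(x_i^r)|\ge\tau$. Label $x_i^r$ by the sign of $\tilde w_j$. This distribution has margin $\tau$.

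Take a $(1/2,0)$-DP learner on the points $x_i^r$ with expected error $1/N$. Its sample size $n$ depends only on $X$ and $N$. By Markov's inequality and group privacy, a run on one fixed dummy sample has error at most $2/N$ on $D_j$ with probability at least $e^{-n}/2$.

Make $k=\lceil2e^n\ln N\rceil$ such runs. For each $j$, one of them succeeds except with probability $1/N$. So there are fixed hypotheses $h_1,\dots,h_k$ and choices $s(j)$ whose error on $D_j$, averaged over the column masses of $|A|$, is at most $3/N$. Define
$$M'_{ij}=2\,\mathbb E_r\,h_{s(j)}(x_i^r)+w_j(x_0)\,w_0(x_i).$$
The first term has at most $k$ distinct columns and the second has rank one, so $\gamma_2(M')\le2\sqrt k+1$. Accounting for the learner's errors, the omitted value of $r$, and the grid gives
$$\sum_{ij}|A_{ij}|\,|M_{ij}-M'_{ij}|\le2\Big(\frac6N+\frac2N+\frac2N\Big).$$
This proves (7) with $\xi=20/N$ and $R=2\sqrt k+1$. ∎

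## C Lines over Finite Rings Have No Margin

We prove Theorem 5.5. Let $R_n=\mathbb F_2[t]/(t^n)$. The domain is the disjoint union of the planes $R_n^2$. A concept is $+1$ on one line $\{(r,ar+b):r\in R_n\}$ and $-1$ elsewhere.

**The VC dimension is at most 2.** Three shattered points lie on a common line. Subtracting that line, we may take them to be $(r_i,0)$. Order them so that $r_1-r_2$ has the least $t$-adic valuation among the differences, and hence divides $r_1-r_3$. A line through the first two points has $a(r_1-r_2)=0$. Then $a(r_1-r_3)=0$, so it also contains the third point, a contradiction.

Now suppose the class embeds into $X$ with margin $\tau>0$, and that no $h$ points of $B_X$ are shattered with margin $1/2$. Let $P\cong\mathbb F_2^h$ be the additive group of polynomials of degree less than $h$. Put $\eta=2^{-2h-5}$.

**Claim C.1 (No Shattering $\implies$ Fourier Transforms Contract).** *For vectors $(v_e)_{e\in P}$ in $X$ and a uniformly random character $\psi$ of $P$,*
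$$\mathbb E_\psi\|\mathbb E_e\,\psi(e)v_e\|^2\le(1-\eta)\,\mathbb E_e\|v_e\|^2.$$

*Proof.* Let $M=\max_e\|v_e\|>0$ be attained at $e^*$. Characters realize every sign pattern on a basis of $P$. So for some $\psi$, every $w\in B_{X^*}$ has $\psi(e)w(v_e)<M/2$ for some $e$. Let $w$ be a norming functional for $\mathbb E_e\psi(e)v_e$, and put $s_e=\max\{0,\psi(e)w(v_e)\}\le\|v_e\|$.

If $s_{e^*}\le3M/4$, then $\mathbb Es_e^2\le\mathbb E\|v_e\|^2-2^{-h}M^2/32$. Otherwise two of the $s_e$ differ by at least $M/4$, so their variance is at least $2^{-h}M^2/32$. In both cases
$$\|\mathbb E_e\psi(e)v_e\|^2\le(\mathbb Es_e)^2\le(1-2^{-h-5})\,\mathbb E\|v_e\|^2.$$
Every other character contributes at most $\mathbb E\|v_e\|^2$. ∎

**Iterating the contraction.** This step follows Lafforgue (2009). Let $n$ be a multiple of $h$, and let $x(r,s)\in B_X$ be the embedded points of $R_n^2$. Write $I_k=t^{n-k}R_n$. For a character $\chi$ of $I_h$ with $\chi(t^{n-1})=-1$, define
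$$f_\chi(r,s)=\mathbb E_{z\in I_h}\,\chi(z)\,x(r,s+z),\qquad F_k(r,s,a)=\mathbb E_{z\in I_k}\,f_\chi(r+z,s+az).$$
Then $\|f_\chi\|\le1$, and $f_\chi(r,s+z)=\chi(z)f_\chi(r,s)$ for $z\in I_h$.

Let $k+h\le n$. For $c,e\in P$, put $e'=t^{n-k-h}e$. We have $I_{k+h}=t^{n-k-h}P\oplus I_k$ and $t^kI_k=0$. Therefore
$$F_{k+h}(r,s,a+t^kc)=\mathbb E_{e\in P}\ \chi(t^{n-h}ce)\,F_k(r+e',s+ae',a).$$
The pairing $\chi(t^{n-h}ce)$ is nondegenerate, because every nonzero $e$ divides $t^{h-1}$ modulo $t^h$. So a uniform $c$ gives a uniform character of $P$. Apply Claim C.1 and average over $(r,s,a)$:
$$\mathbb E\|F_{k+h}\|^2\le(1-\eta)\,\mathbb E\|F_k\|^2,\qquad\text{hence}\qquad\mathbb E\|F_n\|\le(1-\eta)^{n/(2h)}.$$

The vector $F_n(r,s,a)$ is the average of $f_\chi$ over the line through $(r,s)$ with slope $a$. The sum of $f_\chi(r,s)$ over all our characters $\chi$ equals
$$\tfrac12\big(x(r,s)-x(r,s+t^{n-1})\big).$$
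If $(r,s)$ lies on a line, then $(r,s+t^{n-1})$ does not. So the functional of that line has value at least $\tau$ on this vector. Averaging over each line, and then over all lines, gives
$$\tau\le2^h(1-\eta)^{n/(2h)}.$$
This is false for large $n$. ∎
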